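\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}

\newcommand{\bstit}{\mathsf{Bstit}}
\newcommand{\calc}{\mathsf{G3Bstit}}
\newcommand{\tstit}{\mathsf{Tstit}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\g}{\mathsf{G}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\f}{\mathsf{F}}
\newcommand{\p}{\mathsf{P}}
\newcommand{\Pos}{\mathrm{Pos}}
\newcommand{\Act}{\mathrm{Act}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\Fair}{\mathsf{Fair}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\fut}{\mathrm{fut}}
\newcommand{\cc}{\mathfrak{c}}
\newcommand{\rl}[1]{(\mathsf{#1})}

\begin{document}

\title{A Cut-free Calculus for Temporal STIT Logic on Branching-Time Frames,
and the Limits of Relational Semantics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Cut-free Calculus for Temporal STIT on Branching-Time Frames}
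\institute{}
\maketitle

\begin{abstract}
We give a cut-free labelled sequent calculus, with finite derivations, for STIT
logic with past and future tense operators and all coalitions of finitely many
agents. It derives exactly the formulae valid on BT+AC frames, where every
maximal chain of moments is a history. We assume that no moment is last and that
variables are evaluated at moment/history pairs; time need not be discrete.
Besides logical and geometric rules, the calculus has three structural rule
schemata that match and copy parts of a sequent. Relational rules cannot replace
them: no first-order definable class of frames determines the logic, even with
auxiliary predicates. More precisely, the logic is valid on its canonical frame
over countably many variables, but not on its canonical frame over $\aleph_1$
variables. These results also hold for the agent-free fragment, Prior's
Ockhamist tense logic on such trees.
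\end{abstract}

\section{Introduction}

A machine that justifies its choices by formal proofs needs a proof system that
fits the intended account of choice. For STIT logic, the logic of `seeing to it
that' \cite{BelPerXu01,Hor01}, that account is given by branching time with
agents and choices (BT+AC). Moments form a tree, \emph{every} maximal chain of
moments is a history, and agents act by narrowing down the histories through
the present moment.

Van Berkel and Lyon \cite{BerLyo19} took up a question of Wansing \cite{Wan06}
about rule-based proof systems for temporal STIT logic, and gave a cut-free
labelled calculus for Lorini's logic $\tstit$ \cite{Lor13}. Their method
replaces BT+AC frames by first-order definable relational frames, and turns the
frame conditions into rules \cite{Neg05,Neg16}. With an unbounded future tense,
however, this replacement changes the logic, because relational frames may omit
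histories (cf.\ \cite{Bur79,CiuLor18}). Consider
\begin{equation}\label{eq:ex}
\Diamond\f q\wedge\Box\g(q\rightarrow\Diamond\f q)\ \rightarrow\
\Diamond\g(q\rightarrow\f\Diamond q).
\end{equation}
It says that if $q$ can occur and can always be repeated, then on some history
it always is repeated. The formula is valid on BT+AC frames. Now take a spine
$m_0,m_1,\dots$ on which $q$ holds, let an infinite branch without $q$ leave
each $m_j$ with $j\geq1$, and omit the spine from the histories. The result is a
relational frame on which (\ref{eq:ex}) fails.

The aim of this paper is to provide a cut-free calculus for the BT+AC semantics
itself, and to determine how far relational frames can stand in for it. We write
$\bstit$ for the set of formulae, built with the tense operators $\g,\h$ and a
STIT operator for each coalition, that are valid on all BT+AC frames without
last moments. We prove three results.
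\begin{enumerate}
\item A cut-free labelled calculus $\calc$, with the subformula property for
labelled formulae, derives $x:\phi$ exactly when $\phi\in\bstit$
(theorems \ref{thm:sound} and \ref{thm:complete}).
\item No calculus obtained from first-order frame conditions does so. One fixed
valid formula is out of reach of all such calculi that derive only valid
formulae (corollary \ref{cor:no}).
\item $\bstit$ is valid on its canonical frame over $\kappa$ variables for
$\kappa=\aleph_0$, and for no uncountable $\kappa$
(theorems \ref{thm:omega} and \ref{thm:omega1}).
\end{enumerate}

The closest earlier work concerns the agent-free fragment, Prior's Ockhamist
logic \cite{Pri67}. Gurevich and Shelah \cite{GurShe85} proved decidability for
branching time with all histories. Reynolds \cite{Rey03} presented a Hilbert
system with an irreflexivity rule and an infinite limit closure schema, related
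to his axiom for $\mathsf{CTL}^*$ \cite{Rey01}. Our new rules express a variant
of his limit closure principle. For discrete time there are a cyclic calculus
for $\mathsf{CTL}^*$ \cite{AfsLeiMen23}, a decision procedure for temporal STIT
with individual agents \cite{BouLor18}, and an axiomatization over interpreted
systems \cite{RonDin25}. We know of no earlier cut-free calculus for arbitrary
trees with all histories, even without agents, and of no complete proof system
for temporal group STIT on them. The latter cannot come from a decision
procedure, since group STIT with three agents is undecidable \cite{HerSch08}.

Fine \cite{Fin75} asked whether canonicity over countably many variables implies
canonicity over any number. This was recently answered in \cite{Cou26} by a
purpose-built logic whose canonicity fails for all $\kappa\geq2^{\aleph_0}$. Our
third result shows that a long-studied logic behaves in this way, with failure
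already at $\aleph_1$.

Section \ref{sec:logic} introduces the logic and section \ref{sec:calc} the
calculus. Section \ref{sec:rel} treats relational semantics, and section
\ref{sec:concl} concludes. The completeness theorem and the countable canonicity
theorem rest on a single model construction, which is given in the appendix.

\section{The Logic $\bstit$}\label{sec:logic}

\subsection{Language and Semantics for $\bstit$}

As in \cite{BerLyo19}, formulae are in negation normal form.

\begin{definition}[The Language]
Let $Ag=\{1,\dots,r\}$ with $r\geq 1$. Formulae are given by
$$\phi::=p\mid\overline p\mid\phi\wedge\phi\mid\phi\vee\phi\mid[A]\phi\mid
\langle A\rangle\phi\mid\g\phi\mid\f\phi\mid\h\phi\mid\p\phi$$
where $A\subseteq Ag$ and $p$ ranges over a countably infinite set of variables.
We write $\Box$ for $[\emptyset]$ and $\Diamond$ for $\langle\emptyset\rangle$.
The negation $\overline\phi$, or $\neg\phi$, is formed by dualizing, and
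$\phi\rightarrow\psi$ is $\overline\phi\vee\psi$.
\end{definition}

Formulae are evaluated in the usual way on Kripke frames
$(W,(\R_A)_{A\subseteq Ag},\R_\g)$. The operators $[A]$, $\g$, $\h$ are the
boxes of $\R_A$, $\R_\g$ and the converse $\R_\h$ of $\R_\g$, and
$\langle A\rangle$, $\f$, $\p$ are their duals. We write $\R_\Box$ for
$\R_\emptyset$ and $\R_i$ for $\R_{\{i\}}$.

\begin{definition}[BT+AC Frames and Models]
A \emph{tree} is a non-empty strict partial order $(T,\sqsubset)$ without
maximal elements, in which the predecessors of each element form a chain and any
two elements have a common lower bound. A \emph{history} is a maximal chain. A
\emph{BT+AC frame} is a tree with, for each $m\in T$ and $i\in Ag$, a partition
of the histories through $m$ into the \emph{choices} of $i$, such that:
\begin{itemize}
\item any selection of one choice at $m$ for each agent has non-empty
intersection;
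\item histories that share a moment after $m$ lie in the same choice at $m$, for
each agent.
\end{itemize}
Its \emph{worlds} are the pairs $(m,h)$ with $h$ a history and $m\in h$. We put
$\R_\g(m,h)(m',h')$ iff $h=h'$ and $m\sqsubset m'$. We put $\R_A(m,h)(m',h')$
iff $m=m'$ and $h,h'$ lie in the same choice of $i$ at $m$ for all $i\in A$. A
\emph{BT+AC model} assigns an arbitrary set of worlds to each variable. A
formula is \emph{valid} if it is true at all worlds of all BT+AC models, and
$\bstit$ is the set of valid formulae.
\end{definition}

The following are the frames of \cite{Lor13,BerLyo19}, with all coalitions
added.

\begin{definition}[Relational Frames]\label{def:rel}
A Kripke frame is a \emph{relational frame} if:
\begin{itemize}
\item[{\rm\textbf{(R1)}}] each $\R_A$ is an equivalence relation, and
$\R_{A\cup B}=\R_A\cap\R_B$;
\item[{\rm\textbf{(R2)}}] if $\R_\Box wu_i$ for all $i\in Ag$, then some $v$ has
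$\R_iu_iv$ for all $i\in Ag$;
\item[{\rm\textbf{(R3)}}] $\R_\g$ is transitive and serial, and any two
successors, or any two predecessors, of a world are equal or $\R_\g$-related in
some direction;
\item[{\rm\textbf{(R4)}}] if $\R_\g wv$ and $\R_\Box vv'$, then some $w'$ has
$\R_{Ag}ww'$ and $\R_\g w'v'$;
\item[{\rm\textbf{(R5)}}] $\R_\Box\cap\R_\g=\emptyset$.
\end{itemize}
\end{definition}

The worlds of a BT+AC frame form a relational frame. In any relational frame we
write $<$ for $\R_\g$ and $\sim$ for $\R_\Box$. The $\sim$-classes are called
\emph{moments} and the $\R_{Ag}$-classes \emph{cells}. We write $u\prec v$ if
$u\sim u'<v$ for some $u'$. On a BT+AC frame this says that the moment of $u$
precedes that of $v$.

\begin{lemma}\label{lem:basic}
The following hold in every relational frame.
\begin{enumerate}
\item[(i)] Being equal or $<$-comparable is an equivalence relation. Its
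classes, called \emph{timelines}, are linear orders without last element, and
meet each moment at most once.
\item[(ii)] If $v\sim v'$, there is an order isomorphism from $\{w\mid w<v\}$
onto $\{w'\mid w'<v'\}$ that maps each world into its own cell.
\item[(iii)] $\prec$ is a strict partial order, depends only on the moments of
its arguments, and agrees with $<$ on each timeline.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from (R3) and (R5). For (ii), (R4) gives each $w<v$ a
counterpart $w'<v'$ in its cell, which is unique by (i). The same construction
from $v'$ to $v$ gives the inverse map. If $w_1<w_2<v$, then (R4) applied to
$w_1<w_2\sim w_2'$ shows $w_1'<w_2'$. In (iii), dependence on moments and
transitivity follow from (R4), and irreflexivity from (R5). Finally, $\prec$
contains $<$, which is linear on timelines. \qed
\end{proof}

\subsection{Limit Closure}

We isolate the one further property of BT+AC frames that the calculus will use.
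A pair $(s,e)$ with $s<e$ should be read as the start and the end of an episode.

\begin{definition}[Endless Sets, Fair Timelines]
Let $O\subseteq\R_\g$ be a set of pairs in a relational frame. For a world $y$
we define:
\begin{align*}
\Pos_O(y)&\ \text{ iff }\ y\prec s\text{ for some }(s,e)\in O;\\
\Act_O(y)&\ \text{ iff }\ y\prec s\text{ and }y<z\sim e
\text{ for some }(s,e)\in O\text{ and some }z.
\end{align*}
$O$ is \emph{endless} if it is non-empty and $\Pos_O(e)$ for all $(s,e)\in O$.
A timeline is \emph{$O$-fair} if $\Pos_O$ holds at some world of it, and
$\Act_O$ holds at each of its worlds at which $\Pos_O$ holds.
\end{definition}

Thus $\Pos_O(y)$ says that a further episode is possible, and $\Act_O(y)$ that
the timeline of $y$ actually runs through one. Both properties pass from a world
to its $<$-predecessors.

\begin{lemma}[Limit Closure]\label{lem:lc}
In a BT+AC frame, if $O$ is endless and $(s,e)\in O$, then some $O$-fair
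timeline meets the moment of $e$.
\end{lemma}

\begin{proof}
Starting from $(s_0,e_0)=(s,e)$, choose $(s_\alpha,e_\alpha)\in O$ with
$e_\beta\prec s_\alpha$ for all $\beta<\alpha$, for as long as this is possible.
The process stops, and since $O$ is endless it stops at a limit ordinal. The
moments of the $e_\alpha$ form a chain, which extends to a history $h$. Note
that $\Pos_O$ holds on $h$ at the moment of $e_0$. Let $y=(m,h)$ satisfy
$\Pos_O$. If $e_\alpha\prec y$ for all $\alpha$, the process could have been
continued. So $m$ is at or before the moment of some $e_\alpha$, and
$(s_{\alpha+1},e_{\alpha+1})$ witnesses $\Act_O(y)$. \qed
\end{proof}

\section{A Cut-free Labelled Calculus for $\bstit$}\label{sec:calc}

\subsection{The Calculus $\calc$}

A \emph{sequent} is a finite set of labelled formulae $x:\phi$ and \emph{atoms}.
The comma denotes union, so the context of a rule may contain its principal
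formula. Atoms have the forms $\R_Axy$, $\R_\g xy$ and $x=y$, or are tags as
defined next. We use $\R_\h xy$ as a notation for $\R_\g yx$.

\begin{definition}[Patterns and Tags]
A \emph{pattern} $\Pi=(\Delta,s,e,\bar a)$ consists of a sequent $\Delta$
containing $\R_\g se$ and a finite list $\bar a$ of \emph{parameters}, where the
labels $s,e,\bar a$ are distinct. The other labels of $\Delta$ are
\emph{hidden}. Each pattern provides two relation symbols $\Last_\Pi$ and
$\Fair_\Pi$ of arity $1+|\bar a|$, whose atoms are called \emph{tags}. Sequents
and patterns are generated by simultaneous induction, so $\Delta$ may contain
tags of earlier patterns. The labels inside an index $\Pi$ are bound.
\end{definition}

In the rules below, $\Delta[s,e]$ denotes a substitution instance of $\Delta$
that has the displayed labels as start and end, and the labels $\bar a$
displayed in the tag as parameters. Its hidden labels are arbitrary. We write
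$\Delta^*[s',e']$ for such an instance in which $s'$, $e'$ and the hidden labels
are distinct eigenvariables, that is, do not occur in the conclusion.

\begin{definition}[The Calculus $\calc$]
The calculus has three groups of rules.

\smallskip\noindent\emph{Logical rules.} Let $([\cdot],\langle\cdot\rangle,\R)$
be $([A],\langle A\rangle,\R_A)$, $(\g,\f,\R_\g)$ or $(\h,\p,\R_\h)$, and let
$v$ be an eigenvariable.
{\small
$$\frac{}{\Gamma,w:p,w:\overline p}\,\rl{id}\qquad
\frac{\Gamma,w:\phi\quad\ \Gamma,w:\psi}{\Gamma,w:\phi\wedge\psi}\qquad
\frac{\Gamma,w:\phi,w:\psi}{\Gamma,w:\phi\vee\psi}$$
$$\frac{\Gamma,\R wv,v:\phi}{\Gamma,w:[\cdot]\phi}\qquad
\frac{\Gamma,\R wu,w:\langle\cdot\rangle\phi,u:\phi}
{\Gamma,\R wu,w:\langle\cdot\rangle\phi}$$}

\noindent\emph{Geometric rules.} Write (R1)--(R5) and the axioms of equality in
the form $\forall\bar x(\alpha\rightarrow\bigvee_{j=1}^k\exists\bar
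y_j\,\beta_j)$ with $k\geq0$ and $\alpha,\beta_j$ conjunctions. The axioms of
equality are reflexivity, symmetry, transitivity, and replacement of one
occurrence of a label in an atom or labelled formula. Each such axiom gives the
rule
{\small
$$\frac{\Gamma,\alpha,\beta_1\quad\cdots\quad\Gamma,\alpha,\beta_k}
{\Gamma,\alpha}\qquad(\bar y_j\text{ eigenvariables}).$$}

\noindent\emph{Limit rules.} For each pattern $\Pi$ with sequent $\Delta$:
{\small
$$\frac{\Gamma,\Delta[s,e],\Delta^*[s',e'],\Last_\Pi(e',\bar a)\qquad
\Gamma,\Delta[s,e],\Fair_\Pi(w,\bar a),\R_\g wz,\R_\Box ze}
{\Gamma,\Delta[s,e]}\,\rl{lim}$$
$$\frac{}{\Gamma,\Last_\Pi(y,\bar a),\R_\Box yu,\R_\g us,\Delta[s,e]}\,\rl{last}$$
$$\frac{\Gamma',\R_\Box yu',\R_\g u's',\Delta^*[s',e'],\R_\g yz,\R_\Box ze'}
{\Gamma'}\,\rl{fair}$$}%
where $\Gamma'$ is
$\Gamma,\Fair_\Pi(w,\bar a),\R_\g wy,\R_\Box yu,\R_\g us,\Delta[s,e]$. The
labels $w,z$ in $\rl{lim}$ and $u',z$ in $\rl{fair}$ are further eigenvariables.
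\end{definition}

The first two groups follow \cite{Neg05,BerLyo19}. Read upwards, $\rl{lim}$ says
that a pattern which occurs at all either has an occurrence after which it
cannot recur, or recurs on some history for as long as it can. The rules
$\rl{last}$ and $\rl{fair}$ exploit these two alternatives. Every formula in a
premise of a limit rule already occurs, with some label, in its conclusion. In
particular, no rule branches on a formula and its negation.

\begin{definition}[Interpretation, Validity]
An \emph{interpretation} in a BT+AC model maps labels to worlds. It
\emph{refutes} a sequent if it makes all its atoms true and all its labelled
formulae false. Tags are evaluated by induction on patterns. Given values of
$\bar a$, let $O$ be the set of values of $(s,e)$ under the interpretations
that give $\bar a$ these values and refute $\Delta$. Then $\Last_\Pi(y,\bar a)$
is true iff $\Pos_O(y)$ fails, and $\Fair_\Pi(w,\bar a)$ is true iff the
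timeline of $w$ is $O$-fair. A sequent is \emph{valid} if no interpretation in
any BT+AC model refutes it.
\end{definition}

\begin{theorem}[Soundness]\label{thm:sound}
Every sequent derivable in $\calc$ is valid.
\end{theorem}

\begin{proof}
We check that a refutation of a conclusion becomes a refutation of some premise
once the eigenvariables are given suitable values. For the logical and geometric
rules this is immediate from the truth conditions and from (R1)--(R5). For
$\rl{last}$ and $\rl{fair}$ it is immediate from the meaning of the tags. For
$\rl{lim}$, a refutation of the conclusion gives $(s,e)\in O$. If $O$ is not
endless, a pair $(s',e')\in O$ such that $\Pos_O(e')$ fails refutes the left
premise. Otherwise take the timeline of lemma \ref{lem:lc}, and let $w$ and $z$
be its worlds in the moments of $s$ and $e$. This refutes the right premise.
\qed
\end{proof}

\begin{example}
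We describe a derivation of (\ref{eq:ex}) at a label $x$, reading sequents as
descriptions of a countermodel. Let $\Delta$ be
$\R_\Box xu,\R_\g us,\R_\g se,e:\overline q$, with parameter $x$. From the
antecedent of (\ref{eq:ex}), the logical and geometric rules produce an instance
of $\Delta$ after $x$, and after any $q$-world later than $x$. Apply $\rl{lim}$
to the first instance. The left premise then closes by $\rl{last}$. In the right
premise, the failure of the consequent puts a world $y$ satisfying
$q\wedge\g\Box\overline q$ on the timeline of $z$. The case $y<z$ closes at
once, so $w<y$. We produce an instance of $\Delta$ after $y$, and $\rl{fair}$
yields $y<z'\sim e'$ with $q$ true at $e'$. This closes by $\rl{id}$.
\end{example}

\subsection{Completeness of $\calc$}

A failed proof search yields a relational frame, which may lack histories. We
first enlarge it so that it contains every configuration that can consistently
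be added, and then unravel it into a tree. The next two definitions state what
the unravelling needs. Throughout, $\cc=2^{\aleph_0}$.

\begin{definition}[Labelling]
Let $\Phi$ be a finite set of formulae closed under subformulae. A
\emph{labelling} of a relational frame assigns a set $\ell(w)\subseteq\Phi$ to
each world so that:
\begin{itemize}
\item $\ell(w)$ does not contain both $p$ and $\overline p$;
\item it contains both conjuncts of each conjunction in it, and some disjunct of
each disjunction in it;
\item if $[\cdot]\psi\in\ell(w)$, then $\psi\in\ell(v)$ for all $v$ with $\R wv$;
if $\langle\cdot\rangle\psi\in\ell(w)$, then $\psi\in\ell(v)$ for some such $v$.
\end{itemize}
\end{definition}

\begin{definition}[Rich Structures]\label{def:rich}
Let $N$ be a first-order structure that expands a relational frame, and let
$\ell$ be a labelling of that frame. Let $\PP$ be a countable set of first-order
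formulae that contains the atomic formulae of $N$, including equalities, and is
closed under $\wedge$, $\exists$ and substitution of variables. The \emph{type}
$\tp(\bar w)$ of a tuple is the set of $\PP$-formulae true of it. We call
$(N,\ell,\PP)$ \emph{rich} if:
\begin{itemize}
\item[{\rm\textbf{(S1)}}] whenever $\theta\in\PP$ is false of $\bar w$, there is
$\eta\in\tp(\bar w)$ such that no tuple of $N$ satisfies $\theta\wedge\eta$;
\item[{\rm\textbf{(S2)}}] every set of $\PP$-formulae in finitely many free
variables, with at most $\cc$ parameters, that is finitely satisfiable in $N$ is
satisfiable in $N$;
\item[{\rm\textbf{(S3)}}] every endless set $O$ defined by a $\PP$-formula with
parameters has an $O$-fair timeline;
\item[{\rm\textbf{(S4)}}] either (a) each set $\{w\mid\psi\in\ell(w)\}$ is
defined by a $\PP$-formula without parameters, or (b) $\PP$ contains all
first-order formulae and $\ell(w)$ depends only on $\tp(w)$.
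\end{itemize}
\end{definition}

\begin{lemma}[Unravelling]\label{lem:main}
For every world $w_0$ of a rich structure, some world of some BT+AC model
satisfies all formulae in $\ell(w_0)$.
\end{lemma}

\begin{proof}
See appendix \ref{app}. \qed
\end{proof}

\begin{theorem}[Completeness]\label{thm:complete}
If $\phi$ is valid, then $x:\phi$ has a $\calc$-derivation in which every
formula, including those inside patterns, is a subformula of $\phi$.
\end{theorem}

\begin{proof}
Restrict the calculus to subformulae of $\phi$, and suppose that $x:\phi$ is not
derivable. Let $\Phi$ be the set of subformulae of $\overline\phi$. For
$\psi\in\Phi$, read $w:\overline\psi$ as an atomic statement $P_\psi(w)$. Each
rule, read upwards, then becomes a geometric axiom: the active part of the
conclusion implies that, for some premise, the items added by that premise hold
for some values of its eigenvariables. Let $\mathbb T$ be the resulting theory.
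Its signature, which includes the tags, is countable.

\smallskip\noindent\textbf{(i)} \emph{$\mathbb T$ has a model in which
$P_{\overline\phi}$ is non-empty.} List, each infinitely often, the countably
many pairs of a rule and a choice of labels for its non-eigenvariables. Start
from $\Gamma_0=\{x:\phi\}$. If the labels and the active part of the $j$-th pair
occur in $\Gamma_j$, apply the rule upwards, keeping all of $\Gamma_j$, and let
$\Gamma_{j+1}$ be an underivable premise. One exists because $\Gamma_j$ is
underivable. Otherwise let $\Gamma_{j+1}=\Gamma_j$. The equality atoms of
$\bigcup_j\Gamma_j$ form a congruence on its labels, and the quotient is the
required model.

\smallskip\noindent\textbf{(ii)} \emph{This model maps homomorphically to a
model $N$ of $\mathbb T$ with the following property.} Let $\PP$ consist of the
formulae built from atomic ones by $\wedge$ and $\exists$.
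\begin{itemize}
\item[(E)] If a set of $\PP$-formulae in finitely many free variables, with at
most $\cc$ parameters from $N$, becomes satisfiable after applying a
homomorphism from $N$ to a model of $\mathbb T$, then it is satisfiable in $N$.
\end{itemize}
This is the standard construction of positive model theory \cite{BenPoi07}.
Given a model, run through all such sets over it. For each in turn, pass along a
homomorphism to a model of $\mathbb T$ that satisfies the set, if there is one.
Take direct limits at limit steps; these preserve geometric axioms. Repeat the
whole procedure $\cc^+$ times and let $N$ be the limit. Any $\cc$ parameters in
$N$ come from one round, so a set as in (E) was treated in the next round. It
could be satisfied at that point, by way of $N$, and so it was. Since
homomorphisms preserve $\PP$-formulae, (E) follows.

\smallskip\noindent\textbf{(iii)} \emph{With
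$\ell(w)=\{\psi\in\Phi\mid P_\psi(w)\}$, the structure $N$ is rich.} By the
axioms of $\mathbb T$, it expands a relational frame and $\ell$ is a labelling.
Clause (S4)(a) holds by definition. A finitely satisfiable set is satisfied in
an elementary extension, so (E) gives (S2). If $\theta(\bar w)$ is false, then
by (E) it is inconsistent with $\mathbb T$ and the atomic facts of $N$. By
compactness, finitely many of these facts suffice. Their conjunction, with the
elements outside $\bar w$ existentially quantified, is the formula $\eta$
required by (S1).

For (S3), let $O$ be endless and defined by $\theta(s,e,\bar a)\in\PP$. The
atoms of a prenex form of $\theta$, together with $\R_\g se$, form a pattern
$\Pi$. Apply the axiom for $\rl{lim}$ to some $(s,e)\in O$. Its first
alternative contradicts the axiom for $\rl{last}$, because $O$ is endless. So
there are $w<z\sim e$ with $\Fair_\Pi(w,\bar a)$. By the axiom for $\rl{fair}$,
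$\Pos_O$ implies $\Act_O$ at every world after $w$. Both hold at $z$, and hence
also at $w$ and at all earlier worlds. Thus the timeline of $w$ is $O$-fair.

\smallskip
Some world of $N$ has $\overline\phi$ in its label. By lemma \ref{lem:main},
$\phi$ is not valid. \qed
\end{proof}

\begin{corollary}
Adding cut to $\calc$ yields no new sequents of the form $x:\phi$. Moreover,
$\bstit$ is recursively enumerable for every finite number of agents.
\end{corollary}

\begin{proof}
Cut preserves validity, and derivations are finite and effectively checkable.
Apply theorems \ref{thm:sound} and \ref{thm:complete}. \qed
\end{proof}

\section{Relational Semantics for $\bstit$}\label{sec:rel}

In this section we may restrict the language to any fixed family of coalitions
that contains $\emptyset$, and $\bstit$ then denotes the valid formulae of that
fragment. This covers the language of $\tstit$, and also Ockhamist logic, whose
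only coalition is $\emptyset$.

For a normal modal logic $\Lambda$ and an infinite cardinal $\kappa$, let
$F^\kappa_\Lambda$ be the canonical frame of maximally $\Lambda$-consistent sets
in a language with $\kappa$ variables \cite{BlaRijVen01}. The logic is
\emph{$\kappa$-canonical} if it is valid on $F^\kappa_\Lambda$. We first show
that the usual canonical frame is an exact Kripke semantics for $\bstit$.

\begin{theorem}[Countable Canonicity]\label{thm:omega}
$\bstit$ is $\aleph_0$-canonical.
\end{theorem}

\begin{proof}
Let $\psi$ be true at a point $u$ of $F^{\aleph_0}_{\bstit}$ under an arbitrary
valuation $V$. We must show that $\psi$ has a BT+AC model.

Regard BT+AC models as first-order structures on their worlds, with one unary
predicate for each variable. Let $\Theta$ be their common first-order theory. It
is countable and includes (R1)--(R5). By lemma \ref{lem:lc} it also includes,
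for each first-order formula, the sentence expressing (S3) for that formula.
Every finite subset of $u$ has a BT+AC model. So $\Theta$ has a $\cc^+$-saturated
model $N$ with a world $w_0$ at which all formulae of $u$ are true.

Let $f(w)$ be the set of modal formulae true at $w$ in $N$. It is maximally
$\bstit$-consistent, and $f(w_0)=u$. As in \cite{Fin75}, $f$ is a bounded
morphism into $F^{\aleph_0}_{\bstit}$. Indeed, it clearly preserves the
relations; and if $u'$ is a successor of $f(w)$, then each finite subset of $u'$
holds at a successor of $w$, so by saturation all of $u'$ does.

Let $\ell(w)$ consist of the subformulae of $\psi$ that are true at $f(w)$ under
$V$. Since $f$ is a bounded morphism, $\ell$ is a labelling. Let $\PP$ be the
set of all first-order formulae. Then (S1) is trivial, (S2) is saturation, (S3)
follows from $\Theta$, and (S4)(b) holds because $\tp(w)$ determines $f(w)$.
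Since $\psi\in\ell(w_0)$, lemma \ref{lem:main} applies. \qed
\end{proof}

The negative results concern a single formula:
$$\gamma\ :=\ \Diamond(\chi\wedge\g\chi),\qquad\text{where }\
\chi\ :=\ \Diamond\f q\rightarrow\f\Diamond q.$$
This formula is valid. Given a moment $m$, take a maximal chain among the later
moments at which $\Diamond q$ holds, and a history $h$ containing this chain and
$m$. If $\chi$ failed on $h$ at some $m'\sqsupseteq m$, the whole chain would
lie at or before $m'$, and $\Diamond\f q$ would provide a moment extending it.

\begin{theorem}[Failure of Uncountable Canonicity]\label{thm:omega1}
Let $\Lambda$ be a normal modal logic with $\gamma\in\Lambda\subseteq\bstit$.
Then $\Lambda$ is not $\kappa$-canonical for any $\kappa\geq\aleph_1$.
\end{theorem}

\begin{proof}
We use variables $d_n$ for $n<\omega$ and $p_\xi$ for $\xi<\omega_1$. For a
finite $X\subseteq\omega_1$, let $p_X=\bigwedge_{\xi\in X}p_\xi$. Consider the
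tree of finite sequences of pairs $(n,X)$, ordered by proper extension, where
the $n$ are strictly decreasing integers, $X\subseteq\omega_1$ and
$|X|\leq\max(n,0)$. Each agent has a single choice at each moment. At a sequence
ending in $(n,X)$ make true exactly the $p_\xi$ with $\xi\in X$, and $d_n$ if
$n\geq0$. At the empty sequence make all variables false.

Let $\Sigma$ be the set of formulae true at all worlds of this model. It
includes $\Lambda$ and the following:
\begin{enumerate}
\item[(a)] $p_\xi\rightarrow\Box p_\xi$ and $\Diamond p_\xi\rightarrow p_\xi$;
\item[(b)] $\neg(d_n\wedge p_X)$ and $\neg\bigwedge_{\xi\in X}\f(d_n\wedge p_\xi)$,
for $|X|>n$;
\item[(c)] $p_\xi\rightarrow\g\overline{p_\xi}\vee\f(p_\xi\wedge\g\overline{p_\xi})$;
\item[(d)] $p_\xi\wedge\bigwedge_{j\leq n}\overline{d_j}\rightarrow\Diamond\f p_X$,
for $|X|\leq n$.
\end{enumerate}
The points of $F^\kappa_\Lambda$ that include $\Sigma$ form a generated subframe
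$U$. Let $Q$ be the set of points of $U$ that contain every $p_\xi$. It is
non-empty, since each $p_X$ is true somewhere in the model. Interpret $q$ by
$Q$. We show that $\gamma$ then fails at every $u\in Q$.

Let $\R_\Box uw$. Then $w\in Q$ by (a), and $w$ contains no $d_n$ by (b). Also
by (b), for each $n$ only finitely many $\xi$ have $\f(d_n\wedge p_\xi)\in w$.
Since $\omega_1$ is uncountable, we can fix $\xi$ with
$\f(d_n\wedge p_\xi)\notin w$ for all $n$. By (c), there is a point $w'$
containing $p_\xi\wedge\g\overline{p_\xi}$ such that $w'=w$ or $\R_\g ww'$. In
either case $w'$ contains no $d_n$.

By (d), $\Diamond\f p_X\in w'$ for all finite $X$. Two applications of
Lindenbaum's lemma give $\R_\Box w'v$ and $\R_\g vv'$ with $v'\in Q$. So
$\Diamond\f q$ is true at $w'$. But no $\R_\g$-successor of $w'$ contains
$p_\xi$, so by (a) none has an $\R_\Box$-successor in $Q$. Hence $\chi$ fails at
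$w'$, and $\chi\wedge\g\chi$ fails at $w$. As $w$ was arbitrary, $\gamma$ fails
at $u$. \qed
\end{proof}

Call a calculus \emph{relational} if there is a first-order theory, in any
signature extending that of Kripke frames, such that the calculus derives
$x:\phi$ exactly when $\phi$ is valid on the frames underlying the models of the
theory. The soundness and completeness theorems for geometric rules
\cite{Neg05}, for systems of rules \cite{Neg16}, and for geometric rules with
auxiliary predicates \cite{DycNeg15} say that these methods produce relational
calculi. This covers the devices used in \cite{BerLyo19}.

\begin{corollary}\label{cor:no}
If a relational calculus derives $x:\phi$ only for $\phi\in\bstit$, then it does
not derive $x:\gamma$. No class of frames closed under ultraproducts determines
$\bstit$.
\end{corollary}

\begin{proof}
The frames underlying the models of a first-order theory form a class closed
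under ultraproducts. The logic of any such class is $\kappa$-canonical for every
infinite $\kappa$. This is Fine's theorem \cite{Fin75}; see
\cite[Sect.~3]{Gol16}, and \cite[Thm.~3.6.7]{Gol89} for several modalities. Now
apply theorem \ref{thm:omega1}. \qed
\end{proof}

The calculus $\calc$ escapes this corollary because its patterns contain
labelled formulae as well as relational atoms.

\section{Conclusion and Future Work}\label{sec:concl}

We gave a cut-free labelled calculus for temporal group STIT logic on BT+AC
frames without last moments, and showed that first-order frame conditions cannot
yield such a calculus. We also determined exactly which canonical frames
validate the logic.

Completeness was proved for single formulae. We have not proved it for arbitrary
sequents, nor given a syntactic cut-elimination procedure, and both would be of
interest. A second direction is to add the next-state operators of Xstit, or
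`until' and `since', for which the splicing of runs in the appendix would have
to be refined.

\begin{thebibliography}{99}

\bibitem{AfsLeiMen23} Afshari, B., Leigh, G.E., Men\'endez Turata, G.: A cyclic
proof system for full computation tree logic. In: CSL 2023 (2023)

\bibitem{BelPerXu01} Belnap, N., Perloff, M., Xu, M.: Facing the Future. Oxford
University Press (2001)

\bibitem{BenPoi07} Ben Yaacov, I., Poizat, B.: Fondements de la logique
positive. Journal of Symbolic Logic 72(4), 1141--1162 (2007)

\bibitem{BerLyo19} van Berkel, K., Lyon, T.: Cut-free calculi and relational
semantics for temporal STIT logics. In: JELIA 2019. Springer (2019).
arXiv:1904.09899

\bibitem{BlaRijVen01} Blackburn, P., de Rijke, M., Venema, Y.: Modal Logic.
Cambridge University Press (2001)

\bibitem{BouLor18} Boudou, J., Lorini, E.: Concurrent game structures for
temporal STIT logic. In: AAMAS 2018 (2018)

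\bibitem{Bur79} Burgess, J.P.: Logic and time. Journal of Symbolic Logic 44(4),
566--582 (1979)

\bibitem{CiuLor18} Ciuni, R., Lorini, E.: Comparing semantics for temporal STIT
logic. Logique et Analyse 61 (2018)

\bibitem{Cou26} Countable canonicity does not imply total canonicity. Preprint,
arXiv:2612.20181 (2026)

\bibitem{DycNeg15} Dyckhoff, R., Negri, S.: Geometrisation of first-order logic.
Bulletin of Symbolic Logic 21(2), 123--163 (2015)

\bibitem{Fin75} Fine, K.: Some connections between elementary and modal logic.
In: Proceedings of the Third Scandinavian Logic Symposium, pp.~15--31.
North-Holland (1975)

\bibitem{Gol89} Goldblatt, R.: Varieties of complex algebras. Annals of Pure and
Applied Logic 44(3), 173--242 (1989)

\bibitem{Gol16} Goldblatt, R.: Fine's theorem on first-order complete modal
logics. arXiv:1604.02196 (2016)

\bibitem{GurShe85} Gurevich, Y., Shelah, S.: The decision problem for branching
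time logic. Journal of Symbolic Logic 50(3), 668--681 (1985)

\bibitem{HerSch08} Herzig, A., Schwarzentruber, F.: Properties of logics of
individual and group agency. In: Advances in Modal Logic 7, pp.~133--149 (2008)

\bibitem{Hor01} Horty, J.: Agency and Deontic Logic. Oxford University Press
(2001)

\bibitem{Lor13} Lorini, E.: Temporal STIT logic and its application to normative
reasoning. Journal of Applied Non-Classical Logics 23(4), 372--399 (2013)

\bibitem{McN66} McNaughton, R.: Testing and generating infinite sequences by a
finite automaton. Information and Control 9(5), 521--530 (1966)

\bibitem{Neg05} Negri, S.: Proof analysis in modal logic. Journal of
Philosophical Logic 34, 507--544 (2005)

\bibitem{Neg16} Negri, S.: Proof analysis beyond geometric theories: from rule
systems to systems of rules. Journal of Logic and Computation 26(2), 513--537
(2016)

\bibitem{Pri67} Prior, A.N.: Past, Present and Future. Clarendon Press (1967)

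\bibitem{Rey01} Reynolds, M.: An axiomatization of full computation tree logic.
Journal of Symbolic Logic 66(3), 1011--1057 (2001)

\bibitem{Rey03} Reynolds, M.: An axiomatization of Prior's Ockhamist logic of
historical necessity. In: Advances in Modal Logic 4, pp.~355--370 (2003)

\bibitem{RonDin25} Rong, S., Ding, Y.: A discrete-time temporal deontic STIT
logic based on interpreted systems. arXiv:2510.22175 (2025)

\bibitem{Wan06} Wansing, H.: Tableaux for multi-agent deliberative-stit logic.
In: Advances in Modal Logic 6, pp.~503--520 (2006)

\end{thebibliography}

\appendix

\section{Proof of the Unravelling Lemma}\label{app}

Fix a rich structure $(N,\ell,\PP)$ and a world $w_0$. We build a tree by
repeatedly attaching copies of timelines of $N$. At limit stages new chains
appear, and each is continued by the final part of a suitable timeline. That
part is chosen so that no type of an earlier branching point can occur again,
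which makes the construction end. Describing a limit by the states that recur
cofinally is an idea from automata on infinite words (cf.\ \cite{McN66}).

\subsection{Types, States and Runs}

\begin{lemma}[Homogeneity]\label{lem:hom}
If $\tp(\bar w)\subseteq\tp(\bar v)$, then the two types are equal, and for
every $w'$ there is $v'$ with $\tp(\bar w,w')=\tp(\bar v,v')$.
\end{lemma}

\begin{proof}
The first claim follows from (S1). If $\theta\in\tp(\bar w,w')$, then
$\exists y\,\theta\in\tp(\bar v)$. So (S2) gives $v'$ with
$\tp(\bar w,w')\subseteq\tp(\bar v,v')$, and the first claim applies. \qed
\end{proof}

We write $\tp(\bar w/x)$ for the type of $\bar w$ with the world $x$ as a
parameter. There are at most $\cc$ such types, since $\PP$ is countable.

\begin{definition}[Profiles, States, Runs]
The \emph{profile} $c(w)$ of a world is the set of formulae of the form
$[A]\psi$ or $\langle A\rangle\psi$ that belong to $\ell(v)$ for some $v$ with
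$\R_Awv$, for that same $A$. The \emph{state} $t(w)$ consists of the label
$\ell(w)$, the profile $c(w)$, and the sets
$$\past(w)=\{\ell(v)\mid v<w\},\qquad \fut(w)=\{\ell(v)\mid w<v\}.$$
A state is \emph{displayed} in a cell if it is the state of some world in that
cell. A \emph{run} is a linearly ordered family of states of worlds of $N$ such
that, at each position, $\past$ is the set of labels at earlier positions and
$\fut$ is the set of labels at later positions.
\end{definition}

There are finitely many states. By (S4) and homogeneity, $\tp(w)$ determines
$t(w)$. All worlds in a cell have the same profile, since $\R_{Ag}\subseteq\R_A$.
The states along any timeline form a run.

\subsection{Continuing a Chain}

\begin{lemma}\label{lem:cap}
Let $x$ be a world, $\delta<\cc^+$ a limit ordinal, and
$(k_\alpha)_{\alpha<\delta}$ a $\prec$-increasing sequence. Let $\mathcal C$ be
a non-empty set of profiles such that for all $c\in\mathcal C$ and
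$\alpha<\delta$ there are $\beta<\delta$ and $v$ with $k_\alpha\prec v<k_\beta$
and $c(v)=c$. Put
$$D=\{y\mid y\prec k\text{ for some $k$ and $\alpha$ with }
\tp(k/x)=\tp(k_\alpha/x)\}.$$
Then some timeline $h$ meets the moments of all $k_\alpha$ and satisfies:
\begin{itemize}
\item[$(*)$] for all $y\in h\cap D$ and $c\in\mathcal C$ there is
$y'\in h\cap D$ with $y<y'$ and $c(y')=c$.
\end{itemize}
\end{lemma}

\begin{proof}
All types in this proof are over $x$. Put $\tau_\alpha=\tp(k_\alpha/x)$, and
write $y\prec\tau$ if $y\prec k$ for some $k$ of type $\tau$. By homogeneity
this depends only on the type of $y$. So $D$ is a union of types. It is also
closed under $\sim$ and under $\prec$-predecessors.

\medskip\noindent\textbf{Case 1:} \emph{for each $\alpha$ there is $\beta$ with
$k_\beta\not\prec\tau_\alpha$.} By (S2), some world is $\prec$-above all
$k_\alpha$. Let $h$ be its timeline. Suppose that $y\in h$ and
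$y\prec\tau_\alpha$, and take $\beta$ with $k_\beta\not\prec\tau_\alpha$. As $h$
meets the moment of $k_\beta$, we must have $y\prec k_\beta$. Given
$c\in\mathcal C$, take $k_\beta\prec v<k_{\beta'}$ with $c(v)=c$. By lemma
\ref{lem:basic}, $h$ has a world $y'$ in the cell of $v$, and
$y<y'\prec k_{\beta'}$. This proves $(*)$.

\medskip\noindent\textbf{Case 2:} \emph{some $\alpha$ has
$k_\beta\prec\tau_\alpha$ for all $\beta$.} Put $u=k_\alpha$ and
$\tau=\tau_\alpha$. Then $D=\{y\mid y\prec\tau\}$, and $u\in D$.

It suffices to find $w\sim u$ whose timeline satisfies $(*)$. Indeed, by
homogeneity the timeline of every world of type $\tp(w/x)$ then satisfies $(*)$,
and every world of type $\tau$ is $\sim$-related to such a world. Hence
$k_\beta\prec\tp(w/x)$ for all $\beta$. As the $k_\beta$ form a chain, (S2)
gives one world of that type above all of them.

For each $c\in\mathcal C$ take $k_{\alpha+1}\prec v_c<k_{\beta_c}$ with
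$c(v_c)=c$. Choose $e^\circ$ of type $\tau$ above all $k_{\beta_c}$, and let
$s^\circ<e^\circ$ lie in the moment of $k_{\alpha+1}$. Then $u\prec s^\circ$,
and by lemma \ref{lem:basic}(ii) every profile in $\mathcal C$ occurs strictly
between $s^\circ$ and $e^\circ$. Let $\sigma=\tp(s^\circ,e^\circ/x)$. We
consider only those formulae $\theta(s,e)\in\sigma$ that have $\R_\g se$ as a
conjunct, and identify each with the set of pairs it defines. Then $\Pos_\theta$
and $\Act_\theta$ are $\PP$-formulae. Homogeneity and (S2) give
\begin{equation}\label{eq:D}
D=\{y\mid\Pos_\theta(y)\text{ for all }\theta\in\sigma\}.
\end{equation}

We will use the following consequence of lemma \ref{lem:basic}.
\begin{itemize}
\item[(P)] If $y\prec s$ and $y<z\sim e$, then every profile occurring strictly
between $s$ and $e$ is the profile of some $y'$ with $y<y'\prec e$.
\end{itemize}
It shows that $(*)$ follows from:
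\begin{itemize}
\item[$(\dagger)$] $\Act_\theta(y)$ holds for all $y\in h\cap D$ and all
$\theta\in\sigma$.
\end{itemize}
For under $(\dagger)$, (S2) provides for each $y\in h\cap D$ a single witnessing
pair $(s,e)$ of type $\sigma$. All profiles in $\mathcal C$ occur between $s$
and $e$, and $e$ has type $\tau$, so the worlds $y'$ given by (P) lie in $D$.

\medskip\noindent\textbf{Case 2.1:} \emph{every $\theta\in\sigma$ holds of some
pair $(s,e)$ with $u\prec s$ and $s\notin D$.} Enumerate $\sigma$ as
$\theta_0,\theta_1,\dots$ We construct $\PP$-formulae $\zeta_n(s,e)$ over $x$
such that:
\begin{itemize}
\item $\Pos_{\zeta_n}(u)$ holds;
\item $\zeta_n(s,e)$ implies $\theta_n(s,e)$ and $s\notin D$;
\item $\zeta_n(s,e)$ implies $\Pos_{\zeta_{n-1}}(e)$, if $n>0$.
\end{itemize}
Let $\theta$ be $\theta_n\wedge\Pos_{\zeta_{n-1}}(e)$, or $\theta_0$ if $n=0$.
It belongs to $\sigma$, because $e^\circ$ has the same type as $u$. Take a pair
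$(s,e)$ for $\theta$ as in the case assumption. By (\ref{eq:D}) and (S1), $s$
satisfies a $\PP$-formula $\eta$ over $x$ that holds nowhere in $D$. Put
$\zeta_n=\theta\wedge\eta(s)$.

For each $n$ we obtain worlds
$u\prec s_n<e_n\prec s_{n-1}<e_{n-1}\prec\dots\prec s_0<e_0$ with
$\zeta_j(s_j,e_j)$. The timeline of $e_0$ meets all their moments. So its world
in the moment of $u$ satisfies $\Act_{\zeta_j}$ for all $j\leq n$. By (S2), some
$w\sim u$ satisfies every $\Act_{\zeta_n}$. Let $h$ be its timeline, let
$y\in h\cap D$, and let $(s,e)$ witness $\Act_{\zeta_n}(w)$. Then $h$ meets the
moments of $e$ and $s$, and $s\notin D$. Hence $y\prec s$, and the same pair
witnesses $\Act_{\theta_n}(y)$. This proves $(\dagger)$.

\medskip\noindent\textbf{Case 2.2:} \emph{for some $\theta^*\in\sigma$, every
pair $(s,e)$ satisfying $\theta^*$ with $u\prec s$ has $s\in D$.} After
replacing $\theta^*$ by $\theta^*\wedge\Pos_{\theta^*}(e)$, such pairs also have
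$e\in D$. For $\theta\in\sigma$ implying $\theta^*$, let $O_\theta$ be the set
of pairs that satisfy $\theta$ and have $u\prec s$. It is endless by
(\ref{eq:D}). So (S3) gives an $O_\theta$-fair timeline $h_\theta$. This
timeline runs through a pair in $O_\theta$, and therefore meets the moment of
$u$ in some world $w_\theta$. Every $y\in h_\theta\cap D$ satisfies
$\Pos_{O_\theta}$: this is clear if $y<w_\theta$, and follows from (\ref{eq:D})
otherwise. Hence every such $y$ satisfies $\Act_{O_\theta}$.

Suppose that (S4)(a) holds. Membership of a given formula in $c(v)$ is then
$\PP$-definable. So by (S1), every world satisfies a $\PP$-formula that
determines its profile. We can therefore choose $\theta\in\sigma$ which implies
$\theta^*$, and also implies that all profiles in $\mathcal C$ occur strictly
between $s$ and $e$. Pairs in $O_\theta$ end in $D$, so (P) shows that
$h_\theta$ satisfies $(*)$.

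Suppose that (S4)(b) holds. For worlds $y$ at or after the moment of $u$, we
have $y\in D$ iff $\Pos_{\theta^*}(y)$. So $w_\theta$ satisfies the first-order
condition
$$w\sim u\ \wedge\ \forall y\,\big(w\leq y\wedge\Pos_{\theta^*}(y)\rightarrow
\Act_\theta(y)\big).$$
The condition becomes stronger as $\theta$ does, so by (S2) a single $w$
satisfies it for all $\theta\in\sigma$. This gives $(\dagger)$ for all $y\geq w$
in $D$, including $w$ itself, and hence also for $y<w$. \qed
\end{proof}

\subsection{The Tree}

We build $(T,\sqsubset)$ in stages $\alpha<\cc^+$. At each stage we add
\emph{rays}. A ray is a fresh order-isomorphic copy of a non-empty final segment
of a timeline. We write $\hat n$ for the world copied by the node $n$. Each new
ray is placed above a downward closed chain of earlier nodes, and is
incomparable with all other nodes present at that stage.

A timeline $g$ \emph{passes} $n$ if it meets the moment of $\hat n$. We then
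write $g(n)$ for its world in that moment. We maintain three invariants, for
every node $n$ and every timeline $g$ that passes $n$.
\begin{itemize}
\item[\textbf{(I1)}] If $n'\sqsubset n$, then $g$ passes $n'$ and $g(n')<g(n)$.
\item[\textbf{(I2)}] There are states $t_{n'}$ with profile $c(g(n'))$, for
$n'\sqsubset n$, which form a run when followed by the states of $g$ from $g(n)$
onwards.
\item[\textbf{(I3)}] If $n'\sqsubset n$ and $g(n')<y<g(n)$, then each state
displayed in the cell of $y$ is displayed in the cell of $g(n'')$ for some $n''$
with $n'\sqsubset n''\sqsubset n$.
\end{itemize}

\noindent\textbf{Stage $0$.} Copy the whole timeline of $w_0$. By lemma
\ref{lem:basic}(ii), the nodes below $n$ correspond exactly to the worlds before
$g(n)$, so the invariants hold.

\medskip\noindent\textbf{Stage $\alpha+1$.} For each node $m$ of stage $\alpha$
and each $v\sim\hat m$, place a copy of $\{y\mid v<y\}$ above $m$ and its
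predecessors. We call $v$ the \emph{source} of this ray. For $n$ on the ray, the
nodes from $m$ to $n$ correspond exactly to the worlds from $g(m)$ to $g(n)$.
So the invariants for $n$ follow from those for $m$.

\medskip\noindent\textbf{Limit stage $\delta$.} A \emph{limit chain} is a
downward closed chain of the nodes built so far that has nodes of every stage
below $\delta$. Consider each limit chain $K$. It has a last node $n_\alpha$ of
each stage $\alpha<\delta$. By (I1), the worlds $k_\alpha=\hat n_\alpha$ are
$\prec$-increasing. For $n\in K$, let $K(n)$ be the cell of $g(n)$, where $g$ is
any timeline that passes a later node of $K$. This does not depend on $g$, by
(I1) and lemma \ref{lem:basic}(ii). We define:
\begin{itemize}
\item $\mathcal S$, the set of states displayed in $K(n)$ for cofinally many
$n\in K$;
\item $\mathcal C$, the set of their profiles;
\item $\alpha_0$, the least ordinal such that only states in $\mathcal S$ are
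displayed in the cells $K(n)$ with $n\sqsupset n_{\alpha_0}$;
\item $x=k_{\alpha_0}$.
\end{itemize}
Lemma \ref{lem:cap} gives a set $D_K$ and a timeline $h_K$ that passes all nodes
of $K$. The set $I=h_K\cap D_K$ is an initial segment of $h_K$. It contains
every $h_K(n)$ with $n\in K$, and by $(*)$ it has no last element. If
$h_K\setminus I$ is non-empty, we place a copy of it above $K$. The worlds of
$I$ that lie beyond $K$ are thus skipped. The next two lemmas show that this
does no harm.

\begin{lemma}\label{lem:skip}
If $y\in I$ and $x\prec y$, then every state displayed in the cell of $y$
belongs to $\mathcal S$.
\end{lemma}

\begin{proof}
Let $v$ be in the cell of $y$. Since $I$ has no last element, there are
$y<y'\prec k$ with $\tp(k/x)=\tp(k_\beta/x)$ for some $\beta$. By lemma
\ref{lem:basic}(ii), some $z<k$ lies in the cell of $v$. Homogeneity gives
$z^*$ and $v^*$ with $x\prec z^*<k_\beta$, $\R_{Ag}z^*v^*$ and $t(v^*)=t(v)$.
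Apply (I3) to $n_{\alpha_0}\sqsubset n_\beta$ and the timeline of $k_\beta$. It
shows that $t(v)$ is displayed in some $K(n)$ with $n\sqsupset n_{\alpha_0}$.
\qed
\end{proof}

\begin{lemma}[Splicing]\label{lem:splice}
Let $g$ be $h_K$, or a timeline that meets the moment of a world in
$h_K\setminus I$. Let $J$ consist of the worlds of $g$ in the moments met by
$I$. Then there are states $t_n$ with the profile of $K(n)$, for $n\in K$, which
form a run when followed by the states of $g\setminus J$.
\end{lemma}

\begin{proof}
By lemma \ref{lem:basic}(ii), $J$ is an initial segment of $g$ that runs through
the same cells as $I$. Let $Q$ be the set of states that occur cofinally in $J$.
Then $Q\subseteq\mathcal S$ by lemma \ref{lem:skip}. Together with $(*)$, this
shows that the profiles of the states in $Q$ are exactly those in $\mathcal C$.

Let $L_J$, $L_Q$ and $L'$ be the sets of labels occurring in $J$, $Q$ and
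$g\setminus J$ respectively. Each $q\in Q$ occurs arbitrarily late in $J$, which
has no last element. Therefore
\begin{equation}\label{eq:Q}
\past(q)=L_J\supseteq L_Q\qquad\text{and}\qquad\fut(q)=L_Q\cup L'.
\end{equation}

Fix $q\in Q$. As $q\in\mathcal S$, there are $m\in K$ above $n_{\alpha_0}$ and
$v\in K(m)$ with $t(v)=q$. For $n\sqsubset m$, take the states $t_n$ that (I2)
provides for $m$ and the timeline of $v$. Put $t_m=q$. For $n\sqsupset m$ the
profile of $K(n)$ lies in $\mathcal C$, so we can choose $t_n\in Q$ with that
profile. We do this so that every state of $Q$ is used cofinally. For that,
choose an increasing cofinal sequence above $m$, of length the cofinality of
$K$, whose profiles cycle through those of the states in $Q$, and assign these
states along it.

The labels before position $m$ now form the set $\past(q)=L_J$, and those after
it form $L_Q\cup L'=\fut(q)$. So the positions up to $m$ see the same sets of
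earlier and later labels as in the run given by (I2). The later positions in $K$
are correct by (\ref{eq:Q}). The positions in $g\setminus J$ are correct because
the labels used on $K$ form exactly the set $L_J$. \qed
\end{proof}

We check the invariants for a node $n$ of the new ray and a timeline $g$ passing
it. By lemma \ref{lem:basic}(ii), $g$ runs through the same cells as $h_K$
before $g(n)$. This gives (I1). The nodes of the ray below $n$ correspond
exactly to the worlds of $g\setminus J$ before $g(n)$, so lemma \ref{lem:splice}
gives (I2). For (I3), a world $y$ that lies before some $g(n_\alpha)$ is covered
by (I3) for $n_\alpha$. Any other $y\in J$ is covered by lemma \ref{lem:skip},
since the states in $\mathcal S$ are displayed cofinally along $K$. Each
remaining $y$ is itself of the form $g(n'')$. This completes the construction.

\begin{lemma}[Termination]\label{lem:term}
No chain in $T$ has nodes of every stage below $\cc^+$.
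\end{lemma}

\begin{proof}
Suppose that $K$ is such a chain, taken downward closed. Define $n_\alpha$,
$k_\alpha$, $\mathcal S$, $\alpha_0$ and $x$ for $K$ as above. There are at most
$\cc$ types over $x$, so some type $\tau$ equals $\tp(k_\alpha/x)$ for
unboundedly many $\alpha<\cc^+$. Choose $\alpha_0<\beta_0<\beta_1<\dots$ such
that $k_{\beta_0}$ has type $\tau$, and every state in $\mathcal S$ is displayed
between $n_{\beta_j}$ and $n_{\beta_{j+1}}$ for each $j<\omega$. Let
$\delta=\sup_j\beta_j<\cc^+$.

The nodes of $K$ of stage below $\delta$ form a limit chain $K'$. By the choice
of the $\beta_j$, it has the same set $\mathcal S$ as $K$, hence the same
$\alpha_0$ and the same $x$. The node $n_\delta$ lies on the ray above $K'$, so
$k_\delta\notin D_{K'}$. But $k_\delta\prec k_\beta$ for some $\beta>\delta$
with $\tp(k_\beta/x)=\tau=\tp(k_{\beta_0}/x)$. So $k_\delta\in D_{K'}$, a
contradiction. \qed
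\end{proof}

\subsection{The Model}

The order $T$ is a tree. The predecessors of a node form a chain by
construction, any two nodes have a lower bound of stage $0$, and rays have no
last element.

Let $b$ be a history of $T$. The stages of its nodes form an initial segment of
$\cc^+$, which is proper by lemma \ref{lem:term}. If there is a greatest such
stage, then $b$ consists of a whole ray and the nodes below it. Otherwise $b$ is
a limit chain above which no ray was placed. Conversely, every ray forms a
history together with the nodes below it.

To each history $b$ we assign a timeline $h_b$ that passes all its nodes, and a
run $(t_{n,b})_{n\in b}$ in which $t_{n,b}$ has the profile of $h_b(n)$:
\begin{itemize}
\item For the ray of stage $0$, take the timeline of $w_0$ with its own states.
\item If $b$ ends in a ray with source $v$ above $m$, take the timeline of $v$
and the run given by (I2) for $m$. Then $h_b(m)=v$ and $t_{m,b}=t(v)$.
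\item If $b$ is a limit chain $K$, or $K$ followed by its ray, take $h_K$ and
the run given by lemma \ref{lem:splice}.
\end{itemize}
The second clause gives the following.
\begin{itemize}
\item[(W)] For every node $n$ and every $v\sim\hat n$, some history $b$ through
$n$ has $h_b(n)=v$ and $t_{n,b}=t(v)$.
\end{itemize}

Put $b$ and $b'$ in the same choice of agent $i$ at $n$ iff
$\R_i\,h_b(n)\,h_{b'}(n)$. Independence of agents follows from (R2) and (W). If
$b$ and $b'$ share a node above $n$, then $h_b(n)$ and $h_{b'}(n)$ lie in one
cell, by (I1) and lemma \ref{lem:basic}(ii). So we have a BT+AC frame. By (R1),
the worlds $(n,b)$ and $(n,b')$ are $\R_A$-related iff $h_b(n)$ and $h_{b'}(n)$
are. Finally, make $p$ true at $(n,b)$ iff $p$ is in the label of $t_{n,b}$.

\begin{lemma}[Truth Lemma]
Every formula in the label of $t_{n,b}$ is true at $(n,b)$.
\end{lemma}

\begin{proof}
We use induction on formulae. Write $t_{n,b}=t(v)$, so that $c(v)=c(h_b(n))$.
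Literals, conjunctions and disjunctions are immediate.

If $\g\psi\in\ell(v)$, then every label in $\fut(v)$ contains $\psi$. If
$\f\psi\in\ell(v)$, then some label in $\fut(v)$ does. Since the states along
$b$ form a run, $\fut(v)$ is exactly the set of labels at later nodes of $b$,
and the induction hypothesis applies. The cases of $\h$ and $\p$ are symmetric.

Let $[A]\psi\in\ell(v)$, and let $(n,b')$ be $\R_A$-related to $(n,b)$, with
$t_{n,b'}=t(v')$. We have $[A]\psi\in c(v)=c(h_b(n))$. Membership of $[A]\psi$
in a profile is invariant under $\R_A$, so $[A]\psi\in c(h_{b'}(n))=c(v')$.
Thus some world $\R_A$-related to $v'$ has $[A]\psi$ in its label. Hence
$\psi\in\ell(v')$, and $\psi$ is true at $(n,b')$.

Let $\langle A\rangle\psi\in\ell(v)$. Then $\langle A\rangle\psi\in c(h_b(n))$,
so some $v'$ that is $\R_A$-related to $h_b(n)$ has $\psi\in\ell(v')$. By (W),
some history $b'$ through $n$ has $h_{b'}(n)=v'$ and $t_{n,b'}=t(v')$. The world
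$(n,b')$ is $\R_A$-related to $(n,b)$ and satisfies $\psi$. \qed
\end{proof}

On the history of stage $0$, the copy of $w_0$ carries the state $t(w_0)$. So
all formulae in $\ell(w_0)$ are true there, which proves lemma \ref{lem:main}.

\end{document}
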